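# Short Proofs for V-Optimal Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

A V-Optimal histogram summarizes $N$ frequencies by at most $B$ buckets with the least possible squared error. The main theorem of Jagadish, Koudas, Muthukrishnan, Poosala, Sevcik and Suel (1998) states that it can be computed with $O(N^2B)$ exact arithmetic operations and comparisons.

We prove this theorem from one identity and one reduction, which removes the first bucket boundary from the problem. The reduction also covers every metric that is a sum of bucket costs computable in constant time. The proof needs less apparatus than the usual one, but it is a streamlined form of the classical dynamic program, not a different method.

We obtain a larger simplification for their $(3,3)$-approximation of the error-bounded problem under squared error. We also give short proofs of their guarantees for chunked histograms and for exact error-bounded histograms.

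## 1 Introduction

A database system that cannot keep a whole frequency distribution may cut it into intervals and keep one average per interval. The accuracy of this summary depends on where the cuts are made, which raises two questions:

(1) With at most $B$ intervals, which cuts give the least total squared error?

(2) With total squared error at most $\epsilon$, what is the least number $B^*$ of intervals?

Jagadish et al. [JKM+98] studied both. Their main result answers the first in time $O(N^2B)$. This paper is concerned with how little is needed to prove it. Throughout, exact arithmetic operations and comparisons have unit cost.

**Our Contributions.** Section 4.1 contains a complete proof of the main theorem. The usual proof builds two prefix arrays, defines the optimal error for each prefix and bucket count, establishes a recurrence for these optima, and then traces back a solution. Ours uses one prefix array and observes that the first boundary occurs in only two terms of the objective. Minimizing over it leaves a smaller problem of the same form, and this step yields optimality, the boundaries and the running time together. Section 4.2 treats other metrics.

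This gain is limited. When unrolled, our recursion is the dynamic program of Fisher and Bellman, and its ingredients are known. We have not found a proof based on a simpler principle, and we do not claim that ours is strictly simpler than every account of that program.

In Section 4.3, a small change to the same step gives at most $B+\ell-1$ buckets in time $O(N^2B/\ell)$, for $1\le\ell\le N$, with squared error no larger than the optimum for $B$ buckets. The algorithm of [JKM+98] nests two dynamic programs for this purpose. We need one.

In Section 5, we turn to question (2). For their principal approximation result on it, Jagadish et al. use a two-stage refinement of an optimal histogram, an optimal algorithm for a min-max problem, and a binary search over the bucket count. We replace all three by halving a threshold and a direct count, and obtain the same guarantee and running time.

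## 2 Related Work

The exact algorithm goes back to Fisher [Fis58] in statistics and Bellman [Bel61] in curve fitting. The shortest treatments we know use the recurrence on optimal prefixes. Examples are [JKM+98, Section 4.1] and, for sorted data, [GLM+17, Lemma 1 and Section 2.1]. These are our points of comparison.

Minimizing over one variable at a time is the *variable elimination* of Bertelè and Brioschi [BB72]; see also [AM00]. Little, He and Kayas [LHK21] derive segmentation algorithms in a related semiring framework. Discarding the total sum of squares is the classical analysis-of-variance decomposition. Allowing empty buckets is also standard, as in [Tat18].

Among approximation methods, the greedy sweep of Section 5 is the usual tool for bounding the largest bucket error [GS07, Tat18]. Extending each greedy bucket by one element is a familiar step in its analysis. Classifying intervals by whether they contain an optimal boundary is an idea we take from the analysis of bottom-up merging by Acharya et al. [ADH+15]. Our part is to combine these ideas into a shorter proof of the $(3,3)$ bound.

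Several proofs in [JKM+98] are deferred to technical reports, which we have not seen. Our comparisons are with the conference paper. None of our proofs relies on a cited result.

## 3 Definitions and Problem Formulation

The input is a real vector $F_1,\dots,F_N$. We write $(i,j]$ for $\{i+1,\dots,j\}$. If a nonempty interval $I=(i,j]$ has mean frequency $\mu$, its *Sum Squared Error* is

$$SSE(I)=SSE(i,j)=\sum_{t\in I}(F_t-\mu)^2 .$$

An empty interval has error $0$.

A *histogram with at most $B$ buckets* is a sequence of integers $0=c_0\le c_1\le\dots\le c_B=N$. Its buckets are the nonempty intervals $(c_{k-1},c_k]$, and its error is $\sum_k SSE(c_{k-1},c_k)$.

**Definition 1 (Space-bounded problem).** *Given $B\ge1$, find a histogram of least error among those with at most $B$ buckets.*

**Definition 2 (Error-bounded problem).** *Given $\epsilon\ge0$, find a histogram with the fewest buckets among those with error at most $\epsilon$. We denote this number of buckets by $B^*$.*

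Solutions to either problem are called *V-Optimal*.

## 4 Space-Bounded Histograms

The exact algorithm needs no lemma. The approximation algorithms need the following one, which we record first.

**Lemma 1.** *If pairwise disjoint intervals each lie within a bucket of a histogram $H$, then their errors sum to at most the error of $H$.*

**Proof.** Let $I$ be one of the intervals, let $\mu$ be its mean, and let $h$ be the mean of the bucket containing it. Then

$$\sum_{t\in I}(F_t-h)^2=SSE(I)+|I|(\mu-h)^2\ge SSE(I).$$

Summed over the intervals, the left side is at most the error of $H$. ∎

### 4.1 The Optimal Algorithm

Compute the sums $P_j=F_1+\dots+F_j$, with $P_0=0$. Put $w(i,i)=0$, and $w(i,j)=-(P_j-P_i)^2/(j-i)$ for $i<j$. Expanding the square with $\mu=(P_j-P_i)/(j-i)$ gives

$$SSE(i,j)=\sum_{i<t\le j}F_t^2+w(i,j). \tag{1}$$

The terms $F_t^2$ have the same total in every histogram. It therefore suffices to minimize

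$$u(c_1)+w(c_1,c_2)+\dots+w(c_{B-1},c_B)\qquad\text{over }0\le c_1\le\dots\le c_B=N, \tag{2}$$

where $u(j)=w(0,j)$. We do this for an arbitrary array $u$.

If $B=1$, there is nothing to choose. Otherwise compute, in $O(N^2)$ time,

$$u'(j)=\min_{0\le i\le j}\{u(i)+w(i,j)\}\qquad(0\le j\le N). \tag{3}$$

For any fixed $c_2,\dots,c_B$, the best choice of $c_1$ turns the first two terms of (2) into $u'(c_2)$ and leaves the others unchanged. What remains is problem (2) with $u'$ and $B-1$ in place of $u$ and $B$. Solve it recursively, then choose $c_1$ to attain the minimum defining $u'(c_2)$. There are $B-1$ such steps, which proves the main theorem.

**Theorem 1** ([JKM+98, Theorem 1]). *For every real vector of length $N$ and every $B\ge1$, a space-bounded V-Optimal histogram can be found in time $O(N^2B)$.* ∎

### 4.2 Other Error Metrics

The solution of (2) used nothing about $w$ except that it can be evaluated in constant time. The same bound therefore holds in the following cases.

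- **Sums of bucket costs.** If each bucket cost is available in constant time, take $w$ to be that cost, with $w(i,i)=0$. An example is the workload-weighted error $\sum q_t(F_t-\mu)^2$, which is obtained from prefix sums of $F_t$, $q_t$, $q_tF_t$ and $q_tF_t^2$.
- **The largest bucket cost.** If these costs are nonnegative, we may replace $+$ by $\max$ in (2) and (3). The reduction remains valid because $\min_i\max(x_i,y)=\max(\min_i x_i,y)$.
- **Exactly $B\le N$ nonempty buckets.** Set $w(i,i)=+\infty$.

### 4.3 An Approximation Algorithm

Following [JKM+98], divide $(0,N]$ into $\ell$ consecutive chunks, each of width at most $L$. Let $\hat w(i,j)$ be the sum of $w$ over the pieces into which the chunk boundaries cut $(i,j]$. Run the algorithm of Section 4.1 with $\hat w$ in place of $w$, and add the chunk boundaries to its output.

The result has at most $B+\ell-1$ buckets. By (1), it has the least error among all histograms obtained by adding the chunk boundaries to a histogram with at most $B$ buckets. One of these refines an optimal histogram, and by Lemma 1 refinement does not increase the error.

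It remains to speed up step (3). We have $u'(0)=u(0)$. For $j\ge1$, let $d$ be the last chunk boundary strictly before $j$, counting $0$ as a boundary. Then $\hat w(i,j)=\hat w(i,d)+w(d,j)$ for $i\le d$, and $\hat w(i,j)=w(i,j)$ for $d<i\le j$. Hence

$$u'(j)=\min\Big\{u'(d)+w(d,j),\ \min_{d<i\le j}\{u(i)+w(i,j)\}\Big\}.$$

Taken in increasing order of $j$, each entry costs $O(L)$ time. We store a minimizing $i$ with each entry, copying the one stored at $d$ when the first term wins. The initial array takes $O(N)$ time, from $u(0)=0$ and $u(j)=u(d)+w(d,j)$. The total time is $O(NLB)$, and nearly equal chunks give $L=\lceil N/\ell\rceil$.

**Theorem 2** (cf. [JKM+98, Theorem 2]). *Let $B\ge1$ and $1\le\ell\le N$. For any division into $\ell$ chunks, the algorithm returns at most $B+\ell-1$ buckets, with squared error at most the optimum for $B$ buckets. For nearly equal chunks, it runs in time $O(N^2B/\ell)$.* ∎

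## 5 Error-Bounded Histograms

**The Primal Approach.** The successive arrays produced by (3) do not depend on $B$. After $k-1$ steps, the entry at $N$ is the minimum of (2) for $B=k$. Adding $\sum_tF_t^2$ to it gives the least error with at most $k$ buckets. We repeat (3) until this value is at most $\epsilon$, which first happens at $k=B^*$, and then apply Theorem 1.

**Theorem 3** (cf. [JKM+98, Theorem 3]). *For every $\epsilon\ge0$, an error-bounded V-Optimal histogram can be found in time $O(N^2B^*)$.* ∎

**An Approximation Approach.** We now also store prefix sums of the $F_t^2$, so that (1) gives any $SSE(i,j)$ in constant time.

A *sweep* with threshold $\tau>0$ builds buckets from left to right, starting at $a=0$. If $SSE(a,N)\le\tau$, it takes $(a,N]$ as its last bucket. Otherwise $SSE(a,a+1)=0\le\tau<SSE(a,N)$, so bisection finds an index $b$ with $a<b<N$ and

$$SSE(a,b)\le\tau<SSE(a,b+1).$$

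The sweep takes the bucket $(a,b]$ and continues from $b$. Each bucket costs $O(\log N)$ time.

**Lemma 2.** *A sweep with threshold $\tau>0$ has error at most $\epsilon+B^*\tau$ and uses at most $B^*+2\epsilon/\tau$ buckets.*

**Proof.** Fix a histogram $H$ with $B^*$ buckets and error at most $\epsilon$. Call an interval *split* if it contains both $c$ and $c+1$ for one of the $B^*-1$ interior boundaries $c$ of $H$. An unsplit interval lies within a bucket of $H$. Let $0=a_0<\dots<a_m=N$ be the boundaries of the sweep.

At most $B^*-1$ buckets of the sweep are split, and each has error at most $\tau$. The others have total error at most $\epsilon$ by Lemma 1. This proves the first bound.

For $1\le k<m$, the interval $J_k=(a_{k-1},a_k+1]$ has error greater than $\tau$. A boundary $c$ splits $J_k$ exactly when $a_{k-1}<c\le a_k$, so at most $B^*-1$ of the $J_k$ are split. The $J_k$ with odd $k$ are pairwise disjoint, as are those with even $k$. By Lemma 1, the unsplit $J_k$ have total error at most $2\epsilon$, so there are at most $2\epsilon/\tau$ of them. Thus $m-1\le B^*-1+2\epsilon/\tau$. ∎

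For $\epsilon>0$, the algorithm sweeps with $\tau=\epsilon,\epsilon/2,\epsilon/4,\dots$ and returns the first histogram whose error is at most $3\epsilon$. For $\epsilon=0$, it returns the maximal runs of equal frequencies.

**Theorem 4** (cf. [JKM+98, Theorem 5]). *For every $\epsilon\ge0$, the algorithm returns a histogram with squared error at most $3\epsilon$ and at most $3B^*$ buckets, in time $O(N+B^*\log B^*\log N)$.*

**Proof.** If $\epsilon=0$, every bucket must be constant, so the maximal runs are optimal. They are found in $O(N)$ time.

Let $\epsilon>0$. By Lemma 2, a sweep is rejected only if $\tau>2\epsilon/B^*$. Every threshold tried is therefore at least $\epsilon/B^*$. So there are at most $1+\log_2B^*$ sweeps, and by Lemma 2 each uses at most $3B^*$ buckets and takes $O(B^*\log N)$ time. The prefix sums take $O(N)$ time. ∎

## 6 Concluding Remarks

The $O(N^2B)$ theorem follows, at full strength, from discarding a constant and eliminating one boundary at a time. This removes bookkeeping from a classical argument that was already short, and leaves its underlying computation unchanged.

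For the two approximation results, the algorithms themselves become simpler. Chunking needs no separate allocation of buckets to chunks. The $(3,3)$ guarantee needs neither a refinement construction nor the optimality of the greedy sweep. We have not treated the discretized algorithm of [JKM+98, Theorem 4].
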